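# On the convergence of route swapping in single-origin dynamic queueing networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Route swapping seeks dynamic user equilibrium by moving traffic from each route to each cheaper route at a rate $f(a)$, where $a$ is the cost saving. This paper considers vertical queueing networks with one origin, constant capacities and bounded time-varying demand. Cost is a non-decreasing Lipschitz function of travel time, which may depend on destination and departure time. It is shown that the time-averaged equilibrium gap tends to zero on every such network if and only if $\int_0^1\log f(a)\,da=-\infty$. No monotonicity of the route cost vector is required. The criterion is the same for the continuous process, for a fixed step length and for the step lengths of the method of successive averages (MSA). The usual rule $f(a)=a$ fails even when cost is travel time and no route has more than two bottlenecks: for a demand with infinitely many jumps, the gap stays bounded away from zero. Finally, for step lengths suitably graded by departure time, time-averaged convergence is restored for every swap function, and MSA with all or nothing assignment has gap $O(1/\log n)$ at iteration $n$.

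## 1 Introduction

In a dynamic traffic model, user equilibrium requires that at each departure time only least costly routes carry traffic. A natural way to seek equilibrium, and a standard description of day-to-day behaviour, is to swap traffic between pairs of routes at a rate proportional to the cost difference (Smith, 1984, Smith and Wisten, 1995). In the steady state model with smooth monotone costs this process converges. Mounce and Carey (2015) showed that it still does so when discretised with the step lengths of the method of successive averages (MSA). They also identified two obstacles in the dynamic vertical queueing model: the costs are not continuously differentiable, and no Lyapunov function is known for general networks. They left open whether convergence actually fails there. The Lyapunov arguments of Mounce (2006, 2007) rest on forms of monotonicity that are available with one bottleneck per route, but route costs are not monotone in general (Mounce and Smith, 2007).

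This paper answers the question for networks with a single origin, with the swap rate allowed to be any continuous non-decreasing function $f$ of the cost saving that vanishes only at zero. Sections 2 and 3 give the model, in which cost is a non-decreasing Lipschitz function of travel time. Section 4 shows that if $\int_0^1\log f(a)\,da=-\infty$, as for $f(a)=e^{-1/a}$, then the time-averaged gap tends to zero on every single-origin network. This holds even with a fixed step length. Section 5 shows that for every other $f$ there is a single-origin network on which the gap stays above a positive constant, for all initial flows near the equal split. For the proportional rule and all power laws, the costs in this example are ordinary travel times. Hence a Lyapunov function of the kind required by Mounce and Carey does not exist in general. The examples have several destinations and a bounded demand with infinitely many jumps. Section 6 shows that predetermined step lengths which increase with departure time give convergence on every single-origin network. The convergence is in time average for every $f$, and at the last iterate for all or nothing assignment.

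Under monotonicity the choice of $f$ does not affect convergence (Hofbauer and Sandholm, 2009). Recent results on all or nothing averaging also assume smooth monotone costs (Hough, 2026, Harks, 2026). Different swap rules were compared in dynamic networks by Mounce and Carey (2011). The idea that single-origin equilibrium can be built up in order of departure time goes back to Kuwahara and Akamatsu (1993), and the earliest arrival times used below are those of Koch and Skutella (2011) and Cominetti et al. (2015). The closest earlier convergence result is that of Satsukawa et al. (2019), who used this ordering to prove convergence of a better response process with finitely many indivisible vehicles. With continuous flow there is no first vehicle from which to begin an induction, and section 5 shows that this difference matters. Instability is known for departure time choice (Iryo, 2019, Bar-Gera et al., 2026), whereas here only routes are chosen. Larger steps for later departures were proposed as a heuristic by Mahut et al. (2008), and the separation of time scales in section 6 is in the spirit of Borkar (1997).

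## 2 The dynamic vertical queueing model

The network is a finite directed graph in which every node can be reached from the origin $o$. Let $K$ be a set of destinations, let $R_k$ be the set of all acyclic paths from $o$ to $k\in K$, and let $N$ be the total number of these routes. Demand for destination $k$ arises at a measurable rate $\rho_k(t)\ge 0$ for $t\in[0,1]$, with $\sum_k\rho_k(t)\le\bar\rho$. The feasible set is

$$D=\Big\{\mathbf X:[0,1]\to\mathbb R^N_+\text{ measurable}:\ \sum_{r\in R_k}X_r(t)=\rho_k(t)\ \text{ for all }k,t\Big\}.$$

Write $|\cdot|$ for the sum of the absolute values of the components of a vector, and $\|\mathbf X\|=\int_0^1|\mathbf X(t)|\,dt$.

Link $e$ has a free-flow time $c_e>0$ and a vertical queue with capacity $\kappa_e>0$. If $U_e$ is its cumulative inflow, a vehicle entering at time $\theta$ leaves at time

$$T_e(\theta)=c_e+\max_{\xi\le\theta}\Big\{\xi+\frac{U_e(\theta)-U_e(\xi)}{\kappa_e}\Big\}.\tag{1}$$

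A vehicle departing at time $t$ on route $r$ enters link $e\in r$ at a time $\theta_{re}(t)$, found by composing the exit time functions of the preceding links. Then

$$U_e(\theta)=\sum_{r\ni e}\int_{\{t:\ \theta_{re}(t)\le\theta\}}X_r(t)\,dt.\tag{2}$$

Equations (1) and (2) determine the network loading by recursion over time steps of length $c_{\min}=\min_e c_e$ (see e.g. Cominetti et al., 2015). No link discharges faster than its capacity, so each $U_e$ is Lipschitz with constant $\bar\rho+\sum_e\kappa_e$. By (1), each $T_e$ is then non-decreasing and Lipschitz, with a constant $L_0\ge1$ independent of $\mathbf X$. Also $c_e\le T_e(\theta)-\theta\le c_e+\bar\rho/\kappa_e$. A superscript $X$ will show dependence on the flow where necessary.

If $d_r(t)$ is the travel time on route $r\in R_k$ for departure at time $t$, the cost of the route is

$$C_r(t)=h_k(t,d_r(t)).$$

Here $h_k$ is measurable, and $h_k(t,\cdot)$ is non-decreasing and Lipschitz with a constant independent of $t$. The main case is $h_k(t,d)=d$. A *single-origin network* will mean a graph together with all of these data.

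The excess cost of route $r\in R_k$ is $E_r(t)=C_r(t)-\min_{s\in R_k}C_s(t)$. It is bounded throughout $D$ by some $E_{\max}>0$. The *gap* is

$$V(\mathbf X)=\sum_r\int_0^1X_r(t)E_r(t)\,dt,$$

and $\mathbf X$ is an equilibrium if $V(\mathbf X)=0$. When the $h_k(t,\cdot)$ are strictly increasing, the equilibria are exactly those for travel time. These exist for every bounded measurable demand (Cominetti et al., 2015).

## 3 Route swap processes

**Definition 1.** *A swap function is a continuous non-decreasing function $f$ on $[0,\infty)$ with $f(0)=0$ and $f(a)>0$ for $a>0$.*

Let $\delta_{rs}$ be the vector that transfers one unit of flow from route $r$ to route $s$. The route swap vector is

$$\phi(\mathbf X)(t)=\sum_{k\in K}\sum_{r,s\in R_k}X_r(t)\,f\big((C_r(t)-C_s(t))_+\big)\,\delta_{rs}.$$

The choice $f(a)=a$ gives the proportional rule. With $\tau$ denoting day-to-day time, the continuous and discrete processes are

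$$\frac{d\mathbf X(\tau)}{d\tau}=\phi(\mathbf X(\tau))\tag{3}$$

and

$$\mathbf X_{n+1}=\mathbf X_n+\alpha_n\phi(\mathbf X_n).\tag{4}$$

Let $\bar\alpha=\min\{1,1/(Nf(E_{\max}))\}$. The iterates of (4) remain in $D$ whenever $\alpha_n\le\bar\alpha$. If $f$ is Lipschitz, then Lemma 1 below makes $\mathbf X\mapsto\mathbf X+\bar\alpha\phi(\mathbf X)$ a Lipschitz map of $D$ into itself in the supremum norm. Picard iteration then gives a solution of (3) in $D$ from each starting point.

**Definition 2.** *A trajectory is either a solution of (3) in $D$, or a sequence in $D$ satisfying (4) with $0<\alpha_n\le1$ and $\sum_n\alpha_n=\infty$.*

This covers fixed step lengths and those of MSA. In the discrete case, put $\tau_n=\sum_{i<n}\alpha_i$ and $\mathbf X(\tau_n)=\mathbf X_n$, interpolate linearly, and let $[\tau]$ be the largest $\tau_n\le\tau$. In the continuous case let $[\tau]=\tau$. In both cases $d\mathbf X/d\tau=\phi(\mathbf X([\tau]))$ for almost every $\tau$. A *period* is an interval $[\tau',\tau'+T]$, whose end points in the discrete case are among the $\tau_n$. The mean gap over it is

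$$\frac1T\int_{\tau'}^{\tau'+T}V(\mathbf X([\tau]))\,d\tau.$$

**Definition 3.** *A trajectory converges in the mean if its mean gap over the period $[0,T]$ tends to zero as $T\to\infty$.*

Convergence will be shown to depend on the condition

$$\int_0^1\log f(a)\,da=-\infty.\tag{5}$$

Define $a_j=\max\{a\in[0,1]:f(a)\le2^{-j}\}$. The sum $\sum_{j\ge1}a_j$ is the integral over $a\in[0,1]$ of the number of $j\ge1$ with $f(a)\le2^{-j}$. That number differs from $(-\log_2f(a))_+$ by at most one. Hence (5) is equivalent to

$$\sum_{j\ge1}a_j=\infty.\tag{6}$$

For example, $f(a)=\exp(-a^{-\gamma})$ satisfies (5) exactly when $\gamma\ge1$, and no power of $a$ satisfies it.

## 4 Convergence of the route swap processes

The proof of convergence uses three lemmas. The first is a continuity estimate of a standard kind.

**Lemma 1.** *On any bounded interval of times $\theta$, the difference $|T_e^X(\theta)-T_e^Y(\theta)|$ is at most a constant multiple of $\|\mathbf X-\mathbf Y\|$, for all links $e$ and all $\mathbf X,\mathbf Y\in D$.*

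*Proof.* Let $\Delta(\theta)=\max_e\sup_{\xi\le\theta}|T_e^X(\xi)-T_e^Y(\xi)|$, which is zero for $\theta\le0$. Suppose that a vehicle enters $e$ by time $\theta$ under $\mathbf X$. It enters each earlier link of its route by time $\theta-c_{\min}$. For each such link $e'$,

$$|T_{e'}^X(\xi)-T_{e'}^Y(\xi')|\le\Delta(\xi)+L_0|\xi-\xi'|.$$

So under $\mathbf Y$ a vehicle with the same route and departure time enters $e$ by time $\theta+L_1\Delta(\theta-c_{\min})$, for a constant $L_1$. By (2),

$$U_e^X(\theta)\le\|\mathbf X-\mathbf Y\|+U_e^Y\big(\theta+L_1\Delta(\theta-c_{\min})\big),$$

and likewise with $\mathbf X$ and $\mathbf Y$ interchanged. Since the cumulative inflows are Lipschitz, (1) gives

$$\Delta(\theta)\le L_2\big(\|\mathbf X-\mathbf Y\|+\Delta(\theta-c_{\min})\big)$$

for a constant $L_2$. Finitely many applications of this inequality give the result. $\square$

Let $\ell_v(t)$ be the earliest time at which node $v$ can be reached after leaving $o$ at time $t$. Then $\ell_o(t)=t$, and $\ell_v(t)=\min_{e=(u,v)}T_e(\ell_u(t))$ for $v\ne o$. Define the *slack* of route $r$ by

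$$S_r(t)=\sum_{e=(u,v)\in r}\big(T_e(\ell_u(t))-\ell_v(t)\big).$$

The cost of a slow route can be affected by traffic that departs later and overtakes. The next lemma shows that its slack cannot.

**Lemma 2.** *In a single-origin network there is a constant $L$ such that, for all $\mathbf X,\mathbf Y\in D$ and $t\in[0,1]$:*

*(a) every destination has a route with $S_r(t)=0$;*

*(b) $E_r(t)\le LS_r(t)$ for every route $r$;*

*(c) $|S_r^X(t)-S_r^Y(t)|\le L\int_0^t|\mathbf X(u)-\mathbf Y(u)|\,du$ for every route $r$.*

*Proof.* For (a), follow minimising links backwards from the destination. The earliest arrival times strictly decrease, so this gives an acyclic path from $o$.

For (b), suppose that a vehicle on $r$ reaches $u$ at time $\ell_u(t)+x$, and that its next link is $e=(u,v)$. It then reaches $v$ at most $L_0x+T_e(\ell_u(t))-\ell_v(t)$ later than $\ell_v(t)$. By induction along the route, its excess travel time is at most a constant multiple of $S_r(t)$. The assumptions on $h_k$ now give (b).

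For (c), first suppose that $\mathbf X=\mathbf Y$ on $[0,t]$. Omit the argument $t$ and put $\underline\ell_u=\min\{\ell_u^X,\ell_u^Y\}$. Consider the following two statements for a given $\theta$:

(i) $\ell_u^X=\ell_u^Y$ whenever $\underline\ell_u<\theta$;

(ii) $T_e^X(\xi)=T_e^Y(\xi)$ whenever $e$ leaves $u$, $\xi<\theta$ and $\xi\le\underline\ell_u$.

Both hold for $\theta=0$. Assuming them for $\theta$, they will be deduced for $\theta+c_{\min}$.

Let $v\neq o$ have $\underline\ell_v<\theta+c_{\min}$, say with $\underline\ell_v=\ell_v^X=T_e^X(\ell_u^X)$. Then $\ell_u^X<\theta$, so $\ell_v^Y\le T_e^Y(\ell_u^Y)=\ell_v^X$. This gives (i).

Next let $e$ leave $u$, let $\xi<\min\{\theta+c_{\min},\underline\ell_u\}$, and consider a vehicle that enters $e$ by time $\xi$ under $\mathbf X$. It passes each node $w$ of its route up to $u$ strictly before $\ell_w^X$, since otherwise it could not reach $u$ before $\ell_u^X$. In particular it departs before $t$. It passes each node $w$ preceding $u$ before time $\theta$, and hence, by (i), before $\underline\ell_w$. By (ii), its entry times up to link $e$ are the same under $\mathbf Y$. The same argument applies with the flows interchanged, so $U_e^X(\xi)=U_e^Y(\xi)$. Continuity and (1) give (ii) for $\theta+c_{\min}$.

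Thus (i) and (ii) hold for all $\theta$, and $S_r^X(t)=S_r^Y(t)$. For general $\mathbf X$ and $\mathbf Y$, one may therefore replace $\mathbf Y$ by $\mathbf X$ on $(t,1]$ without changing $S_r^Y(t)$. The slack is formed from the $T_e$ by finitely many compositions, minima, sums and differences, so Lemma 1 gives (c). $\square$

For $a>0$ define

$$W(t)=\sum_rX_r(t)f(E_r(t)),\qquad \chi_r(t)=\min\Big\{1,\frac{LS_r(t)}a\Big\},\qquad\Psi_a(t)=\sum_rX_r(t)\chi_r(t).$$

Then $0\le\Psi_a(t)\le\bar\rho$ and $|\phi(\mathbf X)(t)|\le2NW(t)$. Treating the cases $E_r(t)<a$ and $E_r(t)\ge a$ separately also gives

$$V(\mathbf X)\le\bar\rho a+\frac{E_{\max}}{f(a)}\int_0^1W(t)\,dt.\tag{7}$$

The function $\Psi_a(t)$ takes the place of a Lyapunov function. Let $B=\bar\rho\max\{N+1,2NL^2\}$.

**Lemma 3.** *Let $\mathbf X\in D$, and let $\mathbf Y\in D$ be given by $\mathbf Y(t)=\mathbf X(t)+\alpha(t)\phi(\mathbf X)(t)$ with $\alpha(t)\ge0$ measurable. Then, for all $a>0$ and $t\in[0,1]$,*

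$$\Psi_a^Y(t)-\Psi_a^X(t)\le\alpha(t)\big(Bf(a)-W^X(t)\big)+\frac Ba\int_0^t\alpha(u)W^X(u)\,du.\tag{8}$$

*Along a solution of (3), $d\Psi_a(t)/d\tau$ is bounded for almost every $\tau$ by the right hand side of (8) with $\alpha\equiv1$.*

*Proof.* Omitting the argument $t$,

$$\Psi_a^Y-\Psi_a^X=\alpha\sum_k\sum_{r,s\in R_k}X_rf\big((C_r-C_s)_+\big)(\chi_s^X-\chi_r^X)+\sum_rY_r(\chi_r^Y-\chi_r^X).$$

Fix $r$ in the first sum. If $E_r\ge a$, then $\chi_r^X=1$ by Lemma 2(b), so no term is positive. By Lemma 2(a) and (b), some least costly route $s$ has $\chi_s^X=0$, and its term is $-X_rf(E_r)$. If $E_r<a$, the terms add up to at most

$$NX_rf(a)\le(N+1)X_rf(a)-X_rf(E_r).$$

The first sum is therefore at most $Bf(a)-W^X$. By Lemma 2(c), the second sum is at most $\bar\rho(L^2/a)\int_0^t2N\alpha W^X$. This proves (8).

Along a solution of (3), both $X_r(t)$ and $\chi_r(t)$ are Lipschitz in $\tau$. The same estimates then apply to the two terms of the product rule. $\square$

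**Theorem 1.** *Suppose that the swap function satisfies (5). For every single-origin network and every $\epsilon>0$ there is a $T_0$ such that, along every trajectory, the mean gap over every period of length at least $T_0$ is at most $\epsilon$. In particular, every trajectory converges in the mean.*

*Proof.* Fix a period of length $T$. Let $w(t)$ be the mean of $W^{X([\tau])}(t)$ over it, and let $m(t)=\int_0^tw(u)\,du$. Summing or integrating Lemma 3 over the period gives

$$w(t)\le B\Big(\frac1T+f(a)+\frac{m(t)}a\Big)\qquad\text{for all }a>0\text{ and }t\in[0,1].\tag{9}$$

The rest of the argument follows the idea of the uniqueness criterion of Osgood (1898). Suppose that $T\ge2^j$ and $m(t)\le2^{-j}a_j$, and let $t'=\min\{1,t+a_j/(4B)\}$. Integrating (9) from $t$ to $t'$ with $a=a_j$ gives

$$m(t')\le\tfrac32\,2^{-j}a_j+\tfrac14m(t').$$

Therefore

$$m(t')\le2^{-(j-1)}a_j\le2^{-(j-1)}a_{j-1}.\tag{10}$$

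Given $i\ge1$, use (6) to choose $J$ with $a_{i+1}+\dots+a_J\ge4B$, and suppose that $T\ge2^J$. Starting from $m(0)=0$, apply (10) with $j=J,J-1,\dots,i+1$. These steps cover $[0,1]$, so $m(1)\le2^{-i}$. By (7), the mean gap is at most

$$\bar\rho a+\frac{2^{-i}E_{\max}}{f(a)}$$

for every $a>0$. Choosing first $a$ and then $i$ makes this at most $\epsilon$. $\square$

Notice that the gap can exceed $\sqrt\epsilon$ on at most a fraction $\sqrt\epsilon$ of such a period. An algorithm that stops when the gap falls below a given tolerance therefore always terminates, and the step length need not be reduced as the tolerance is tightened. For $f(a)=e^{-1/a}$ one has $a_j=1/(j\log2)$ for $j\ge2$, so $J$ can be taken proportional to $i$. The choice $a=2/(i\log2)$ then gives a mean gap of $O(1/\log T)$.

## 5 Failure of convergence for all other swap functions

This section establishes the converse of Theorem 1.

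**Theorem 2.** *Suppose that the swap function does not satisfy (5). Then there are an acyclic single-origin network and constants $c,\bar\tau>0$ such that*

$$V(\mathbf X([\tau]))\ge c\qquad\text{for all }\tau\ge\bar\tau$$

*along every trajectory that initially gives each route at least a third of the demand for its destination at each departure time. In this network:*

*(a) each destination has at most two routes, and queues can form on at most two links of each route;*

*(b) any step lengths in $(0,1]$ keep the iterates in $D$;*

*(c) the functions $h_k(t,\cdot)$ are strictly increasing.*

*If $c_1a^p\le f(a)\le c_2a^p$ on $[0,1]$ for some $c_1,c_2,p>0$, then cost can be taken to equal travel time.*

The departure times will be divided into infinitely many levels, accumulating at $t=0$. Earlier levels have smaller cost differences and so adjust more slowly. Each level converts the oscillation of the preceding level into a faster one. Lemma 4 shows how queues pass information between groups of travellers, and Lemma 5 gives rules under which the oscillation never dies out.

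The network has a *trunk* link from $o$ to a node $v$, with capacity $1$. For each $i=1,\dots,n_0$ it also has:

- a *side link* from $v$ to $v_i$, with capacity $1/2$;
- a *bypass* from $o$ to $\bar v_i$, with capacity $1/2$;
- links from $v_i$ and from $\bar v_i$ to $k_i$, with capacity $1$, on which no queue can form.

The bypasses have free-flow time $2$, and all other links have free-flow time $1$. Every node except $o$ is a destination. Only travellers to the $k_i$ have a choice, and their two routes have equal free-flow times.

Call the time at which a vehicle departing at $t$ would leave a link, less the free-flow time up to that point, the *clock* of the link. Let $F$, $F_i$ and $\bar F_i$ be the cumulative departures that use the trunk, side link $i$ and bypass $i$. Each link is reached by only one path, so by (1) their clocks are

$$\begin{aligned}\omega(t)&=\max_{u\le t}\{u+F(t)-F(u)\},\\ \omega_i(t)&=\max_{u\le t}\{\omega(u)+2(F_i(t)-F_i(u))\},\\ \bar\omega_i(t)&=\max_{u\le t}\{u+2(\bar F_i(t)-\bar F_i(u))\}.\end{aligned}\tag{11}$$

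The trunk route to $k_i$ takes $\omega_i(t)-\bar\omega_i(t)$ longer than the bypass route. The *floor* of a clock is $t$ for the trunk and the bypasses, and $\omega(t)$ for the side links. Two facts follow directly from (11).

- From any moment, a clock advances by the mass sent along its link divided by the capacity, for as long as the resulting value is at least the floor.
- If nothing is sent along a link, its clock is the larger of its old value and the floor.

Demand will consist of *pulses*. A pulse sends a given mass to one destination at a common rate $Q\ge1$, and pulses do not overlap. *Block $i$* is a pulse of mass $m_i$ to $k_i$. It is assigned a real *threshold* $\pi_i$, and its *share* $x_i$ is the fraction of it that uses the trunk.

A *program* is a finite list of instructions acting on a number $z\ge0$:

- copy$(i)$ records the current value of $z$ as $z_i$;
- reset sets $z$ to $0$;
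- choose$(i)$ sends block $i$ and adds $m_ix_i$ to $z$.

Each $i$ occurs in exactly one copy instruction and in exactly one later choose instruction. The initial and final values of $z$ are the input and the output.

**Lemma 4.** *Given a program and a bounded range of inputs, there are numbers $Q$, $\Theta$, $\beta_1,\dots,\beta_{n_0}$ and a finite sequence of pulses in $[0,\Theta]$ with the following property. Suppose that at time $0$ the trunk clock equals an input in this range, and all other clocks are at their floors. Then, whatever routes are chosen:*

*(a) throughout block $i$, both $\bar\omega_i$ and $\omega_i-(z_i-\pi_i)$ lie in $[\beta_i,\beta_i+2m_i]$;*

*(b) at time $\Theta$, the trunk clock equals $\Theta$ plus the output, and all other clocks are at their floors.*

*Proof.* Let $Z$ exceed every $m_i$, every $|\pi_i|$ and every possible value of $z$. Between instructions the trunk clock will equal $P+z$, where $P$ does not depend on the input or on route choices.

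Begin with a pulse of mass $2$ to $v$. The rate $Q$ will be so large that all pulses together take at most one unit of time. Every pause except the last will be followed by another pulse of mass $2$ to $v$. Hence $P>t$ between instructions, and during pulses the trunk clock advances by the mass sent along the trunk.

For copy$(i)$, let $P_i$ be the current value of $P$, and send a mass $\mu_i$ to $v_i$. Side link $i$ starts at its floor, so afterwards

$$\omega=P_i+z_i+\mu_i,\qquad\omega_i=P_i+z_i+2\mu_i.$$

For reset, pause until time $P+Z$, when the trunk clock is at its floor, and then send mass $2$ to $v$. The clock becomes $P+Z+2$, which is the new value of $P$.

Each reset or choose instruction advances $\omega$ by at most $Z+2$, and copy$(i')$ advances it by $\mu_{i'}$. Fix the $\mu_i$ in the reverse order of the copy instructions, making $\mu_i$ larger than $2Z$ plus the greatest possible advance due to all later instructions. Then, from copy$(i)$ to the end of the last instruction,

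$$t\le\omega<P_i+2\mu_i-Z.\tag{12}$$

For choose$(i)$, first send to $\bar v_i$ the mass that raises $\bar\omega_i$ from its floor to $\beta_i=P_i+2\mu_i+\pi_i$. This mass is positive by (12), and it does not depend on the input or on route choices. Then send block $i$. By (12), the two clocks start the block at $\omega_i=\beta_i+z_i-\pi_i$ and $\bar\omega_i=\beta_i$, and they stay above their floors. Each advances by twice the mass that uses its link, which proves (a). The trunk clock advances by $m_ix_i$, as required.

After the last instruction, send enough mass to $v$ to make $P$ exceed every $P_i+2\mu_i+3Z$. Then pause until time $\Theta=P$. This gives (b). The total mass of the pulses has a bound independent of $Q$, so $Q$ can be chosen as claimed. $\square$

Lemma 4 remains true, with the same $Q$, when time is translated and all times and masses are multiplied by a common factor.

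Given $H\ge1$, define

$$A=12+8H,\quad\Lambda=8HA,\quad\varepsilon=\frac1{4A},\quad k^*=\lceil H\Lambda(\Lambda+A)\rceil+2,\quad\lambda_j=\Lambda^{-j}.$$

For $i=1,2$, let $\Omega_i$ be the set of $y\in(0,1)$ for which $-\log y$ is within $i\varepsilon$ of one of the integers $1,\dots,k^*$.

Level $j$ will carry two Lipschitz functions $b_j,y_j:[0,\infty)\to[0,1]$ of day-to-day time. If $x$ is either of them, say that $x$ *falls* when $x'\le-\lambda_jx$ and that it *rises* when $x'\ge\lambda_j(1-x)$. Put

$$I_j=\{\tau:y_j(\tau)\in\Omega_1,\ b_j(\tau)\le\tfrac18\},\qquad O_j=\{\tau:y_j(\tau)\in\Omega_2,\ b_j(\tau)<\tfrac14\}.$$

Informally, $y_j$ is a timer that sends a signal to level $j-1$ each time it decays through a component of $\Omega_1$. The variable $b_j$ winds the timer up on a signal from level $j+1$, and silences it meanwhile.

**Lemma 5.** *Suppose that, for every $j\ge j_0$, one has $y_j(0)\ge1/3$ and*

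$$-H\lambda_jx\le x'\le H\lambda_j(1-x)\quad\text{almost everywhere, for }x=b_j\text{ and }x=y_j.\tag{13}$$

*Suppose also that, for almost every $\tau\ge1/\lambda_j$:*

*(R1) $y_j$ falls if $b_j\le1/2$, and rises if $b_j\ge3/4$;*

*(R2) $b_j$ falls if $\tau\notin O_{j+1}$, and rises if $\tau\in I_{j+1}$.*

*Then $y_j(\tau)\ge e^{-k^*}$ for all $j\ge j_0$ and $\tau\ge0$.*

*Proof.* Fix $T>0$. By (13), the bound holds on $[0,T]$ for all sufficiently large $j$. It is therefore enough to assume it on $[0,T]$ for some $j>j_0$, and to deduce it for $j-1$.

Let $J\subset[1/\lambda_{j+1},T]$ be an interval of length $A/\lambda_j=1/(8H\lambda_{j+1})$. Suppose that $\tau<\tau'$ both lie in $J\cap O_{j+1}$. By (13), $b_{j+1}<1/2$ between them, so $y_{j+1}$ falls. Thus $-\log y_{j+1}$ increases at rate at least $\lambda_{j+1}$, and by at most $1/8$ in total. Since $4\varepsilon\le1/20$, its two end values are within $2\varepsilon$ of the same integer. Hence

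$$\tau'-\tau\le\frac{4\varepsilon}{\lambda_{j+1}}=\frac{8H}{\lambda_j}.$$

Consequently $J$ contains an open interval of length $6/\lambda_j$ that does not meet $O_{j+1}$.

On this interval $b_j$ falls, so on its second half $b_j\le e^{-3}<1/8$ and $y_j$ falls. There $-\log y_j$ increases by at least $3$, at rate at most $H\lambda_j$, and by assumption it stays in $[0,k^*]$. Therefore $y_j$ crosses a whole component of $\Omega_1$. It follows that $J\cap I_j$ contains an interval of length

$$\frac{2\varepsilon}{H\lambda_j}=\frac4{\lambda_{j-1}}.$$

On that interval $b_{j-1}$ rises. On its second half $b_{j-1}\ge1-e^{-2}>3/4$, so $y_{j-1}$ rises and ends above $1/3$.

Every $\tau\in[0,T]$ is thus at most $(\Lambda+A)/\lambda_j$ later than a time at which $y_{j-1}\ge1/3$. Indeed, if $\tau\le(\Lambda+A)/\lambda_j$ one may use time $0$, and otherwise one may take $J=[\tau-A/\lambda_j,\tau]$. By (13),

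$$-\log y_{j-1}(\tau)\le\log3+H\Lambda(\Lambda+A)\le k^*.\qquad\square$$

*Proof of Theorem 2.* Call the case $c_1a^p\le f(a)\le c_2a^p$ the power case, and the remaining case the general case.

*Step 1: constants.* In the power case take $H=2\cdot8^pc_2/c_1$ and $\Gamma=\Lambda^{1/p}$. In the general case take $H=4$ and $\Gamma=2$.

Choose $g:[0,1]\to[0,1]$ equal to $1$ on $\Omega_1$ and to $0$ outside $\Omega_2$, with Lipschitz constant $G\ge1$. Put

$$\psi(z)=g(z/G)+G-z\qquad(0\le z\le G).$$

This function is non-increasing from $G$ to $0$, with Lipschitz constant at most $2$. Extend it by constants to the whole line. Let

$$\eta=\frac1{100},\qquad\nu=\frac{\eta}{5GH\Lambda},\qquad M=\frac{\log(G/\eta)}{\nu}.$$

In the power case choose $\sigma>0$ with $\sigma\Gamma\le\eta$ and $(4\eta/\sigma)^p\ge M$. In the general case let $\sigma=\eta/2$.

*Step 2: the program.* It uses the following blocks, whose total number is $n_0$.

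| Blocks | Total mass | Mass of each block | Threshold |
|---|---|---|---|
| group $\mathcal B$ | $1$ | at most $\sigma/16$ | $\sigma/2$ |
| group $\mathcal Y$ | $G$ | at most $\sigma/16$ | $\sigma/2$ |
| group $\mathcal R$ | $1$ | at most $\eta$ | $3/16$ |
| group $\mathcal F$ | $G$ | a common value $m\le\eta$ | see below |
| block 1 | $\sigma$ | $\sigma$ | $5/8$ |
| block 2 | $\sigma\Gamma$ | $\sigma\Gamma$ | $G+3/2$ |

The threshold of the $l$th block of $\mathcal F$ is a point at which $\psi=(l-\frac12)m$. Since $\psi$ is non-increasing,

$$\big|\,m\cdot\#\{i\in\mathcal F:z<\pi_i\}-\psi(z)\big|\le m/2\qquad\text{for all }z.\tag{14}$$

Blocks in $\mathcal B$ and $\mathcal Y$ are called *slow*, and the others *fast*. Let $b$ and $y$ be the fractions of $\mathcal B$ and $\mathcal Y$ that use the trunk. An instruction for a group means that instruction for each of its blocks in turn. The program is:

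1. copy$(\mathcal B)$, reset, choose$(\mathcal B)$. Now $z=b$.
2. copy$(1)$, copy$(\mathcal R)$, reset, choose$(1)$. Now $z=\sigma x_1$.
3. copy$(\mathcal Y)$, reset, choose$(\mathcal Y)$. Now $z=Gy$.
4. copy$(\mathcal F)$, choose$(\mathcal F)$, choose$(\mathcal R)$.
5. copy$(2)$, reset, choose$(2)$. The output is $\sigma\Gamma x_2$.

Apply Lemma 4 to this program, with inputs in $[0,2\sigma]$.

*Step 3: the demand.* A non-increasing summable sequence of scales $s_j$ is needed such that, for all large $j$,

$$f(\eta s_j)\ge M\lambda_j,\qquad1\le\Gamma s_{j+1}/s_j\le2.\tag{15}$$

In the power case define $s_j$ by $c_1(\sigma s_j/4)^p=\lambda_j$. Then (15) holds by the choice of $\sigma$ and $\Gamma$.

In the general case let $\tilde a_j=\max\{a\in[0,1]:f(a)\le M\lambda_j\}$. These numbers are summable, because (6) fails and $\Lambda\ge2$. Put $s_0=1/\eta$ and $s_j=\max\{\tilde a_j/\eta,\ s_{j-1}/2\}$. This sequence is non-increasing and summable, and it satisfies (15).

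Let $t_j=\Theta\sum_{i\ge j}s_i$. For $j\ge j_0$, *level $j$* consists of the pulses of Lemma 4, scaled by $s_j$ and placed in $[t_{j+1},t_j]$. There is no other demand. Take $j_0$ so large that (15) holds for $j\ge j_0$, and

$$t_{j_0}\le1,\qquad s_{j_0}\le1,\qquad H\lambda_{j_0}\le1,\qquad\nu/\lambda_{j_0}\ge1.$$

Values of $z$ at level $j$ are measured in units of $s_j$.

For every $\mathbf X\in D$, the hypothesis of Lemma 4 holds at the start of each level $j$, with input

$$(\Gamma s_{j+1}/s_j)\,\sigma x_2^{(j+1)}\in[0,2\sigma],\tag{16}$$

where $x_2^{(j+1)}$ is the share of block 2 at level $j+1$. To see this, delete all levels with index greater than some $J>j$. Level $J$ then starts with an empty network, and repeated use of Lemma 4(b) gives the assertion for the truncated flow. The value (16) does not depend on $J$, and by (11) the clocks converge to those of $\mathbf X$ as $J\to\infty$.

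*Step 4: the costs.* The value $z_i$ recorded for a slow block always lies in $[0,2\sigma]$. Call it *high* if $z_i\ge(1-\eta)\sigma$ and *low* if $z_i\le2\eta\sigma$. The costs will be chosen so that the following holds for every traveller in a slow block of level $j$.

(S) The swap rate, that is, $f$ of the absolute cost difference, is at most $H\lambda_j/2$. If $z_i$ is high, the trunk route is dearer and the rate is at least $\lambda_j$. If $z_i$ is low, the bypass route is dearer and the rate is at least $\lambda_j$.

By Lemma 4(a), the absolute difference in travel time is at most $2\sigma s_j$. When $z_i$ is high or low, it is at least $\sigma s_j/4$ and has the required sign. In the power case, (S) therefore holds with cost equal to travel time.

In the general case choose $\hat a_j\le\eta s_j$ with $f(\hat a_j)=\lambda_j$, which is possible by (15). Let $\Xi$ equal $0$ on $(-\infty,-\frac14]$, $1$ on $[0,\frac18]$ and $2$ on $[\frac14,\infty)$, and let it be linear in between. By Lemma 4(a), each slow block has a time $\hat\beta$, independent of the flow, such that its arrival times by the bypass lie in $[\hat\beta,\hat\beta+\sigma s_j/8]$. Its arrival times by the trunk are at least $\hat\beta+\sigma s_j/4$ if $z_i$ is high, and at most $\hat\beta-\sigma s_j/4$ if $z_i$ is low. For the destination and departure times of this block put

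$$h_k(t,d)=\hat a_j\,\Xi\Big(\frac{t+d-\hat\beta}{\sigma s_j}\Big)+\zeta_jd,$$

where $\zeta_j\in(0,1]$ is so small that $f(\hat a_j+2\sigma s_j\zeta_j)\le2\lambda_j$. Then (S) holds. These functions are strictly increasing in $d$, with Lipschitz constant at most $8\eta/\sigma+1=17$. Everywhere else let $h_k(t,d)=d$.

By (11), no clock exceeds $t$ by more than three times the total demand, and the total demand tends to zero as $j_0\to\infty$. Increase $j_0$ until all swap rates are at most $1$. This gives part (b) of the theorem.

*Step 5: the hypotheses of Lemma 5.* Consider a trajectory as in the theorem. Let $b_j(\tau)$ and $y_j(\tau)$ be the values of $b$ and $y$ at level $j$, so that $y_j(0)\ge1/3$.

Let $x$ be the fraction using the trunk at one departure time in some block. If the trunk route is dearer and the swap rate is $q$, then

$$x'(\tau)=-qx([\tau])\le-qx(\tau).$$

In a slow block $q\le1/2$, so $x([\tau])\le2x(\tau)$ and also $x'(\tau)\ge-2qx(\tau)$. The same holds for $1-x$ if the bypass route is dearer. Averaging over departure times and using (S) gives (13). It also shows that $b_j$ or $y_j$ falls at $\tau$ if the value recorded for its group under $\mathbf X([\tau])$ is high, and rises if that value is low.

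Now put $\delta=\nu/\lambda_j\ge1$ and fix $\tau^*\ge5\delta$. Write $b^*=b_j(\tau^*)$ and $y^*=y_j(\tau^*)$. By (13), on $[\tau^*-5\delta,\tau^*]$ the value recorded for block 1 and for $\mathcal R$ is within $\eta$ of the reference value $b^*$. The value recorded for $\mathcal F$ is within $\eta$ of the reference value $Gy^*$.

Consider one of these blocks whose threshold is at least $4\eta$ from its reference value. Its mass is at most $\eta$, and $[\tau]\ge\tau-\delta$. By Lemma 4(a), for $\tau\in[\tau^*-4\delta,\tau^*]$ its cost difference under $\mathbf X([\tau])$ has constant sign and magnitude at least $\eta s_j$. By (15), the fraction on the dearer route decays at rate at least $M\lambda_j$. This fraction is therefore at most $e^{-M\nu}=\eta/G$ throughout $[\tau^*-3\delta,\tau^*]$. On that interval, it follows that:

- $x_1\ge1-\eta$ if $b^*\le1/2$, and $x_1\le\eta$ if $b^*\ge3/4$;
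- group $\mathcal R$ adds at least $1-\eta$ to $z$ if $b^*\le1/8$, and at most $\eta$ if $b^*\ge1/4$;
- group $\mathcal F$ adds to $z$ an amount within $\eta+m/2+8\eta\le10\eta$ of $\psi(Gy^*)$, by (14) applied at $Gy^*\pm4\eta$.

Since $Gy^*+\psi(Gy^*)=G+g(y^*)$, the value recorded for block 2 on this interval is at least $G+2-12\eta$ if $\tau^*\in I_j$. It is at most $G+1+12\eta$ if $\tau^*\notin O_j$. The same decay argument now applies to block 2. Throughout $[\tau^*-\delta,\tau^*]$ it gives $x_2\le\eta$ in the first case and $x_2\ge1-\eta$ in the second.

All these conclusions hold in particular at time $[\tau^*]$. Together with (16), they give the following under $\mathbf X([\tau^*])$.

- The value recorded for $\mathcal Y$ at level $j$ is high if $b^*\le1/2$, and low if $b^*\ge3/4$.
- If $j>j_0$, the value recorded for $\mathcal B$ at level $j-1$ is high if $\tau^*\notin O_j$, and low if $\tau^*\in I_j$.

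As $5\delta\le1/\lambda_{j-1}$, rules (R1) and (R2) follow. By Lemma 5, $y_j\ge e^{-k^*}$ at all times and all levels.

*Step 6: the gap.* Let $\tau=[\tau]\ge1/\lambda_{j_0+1}$. One of the following three cases occurs.

- If $b_{j_0}(\tau)\le1/2$, then $\mathcal Y$ has a high value at level $j_0$.
- If $\tau\in O_{j_0+1}$, then $b_{j_0+1}(\tau)<1/4$, so $\mathcal Y$ has a high value at level $j_0+1$.
- Otherwise $\mathcal B$ has a high value at level $j_0$, and $b_{j_0}(\tau)>1/2$.

In each case a mass of at least $e^{-k^*}s_{j_0+1}$ uses a dearer route, with swap rate at least $\lambda_{j_0+1}$. The theorem follows with

$$c=e^{-k^*}s_{j_0+1}\min\{a:f(a)\ge\lambda_{j_0+1}\},\qquad\bar\tau=1+1/\lambda_{j_0+1}.\qquad\square$$

Theorems 1 and 2 together give the following criterion.

**Corollary 1.** *With costs as in section 2, the following are equivalent for a swap function $f$:*

*(a) $\int_0^1\log f(a)\,da=-\infty$;*

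*(b) on every single-origin network, every trajectory converges in the mean;*

*(c) on every single-origin network, every trajectory has $\liminf_{\tau\to\infty}V(\mathbf X([\tau]))=0$.*

The convergence theorems of Mounce and Carey (2015) require a non-negative function that decreases at rate at least $\beta\|\phi(\mathbf X)\|^3$. In the dynamic model such a function need not exist, even if no smoothness is asked of it.

**Corollary 2.** *For $f(a)=a$ there is a single-origin network, with cost equal to travel time, on which no function $\mathcal L:D\to[0,\infty)$ and constant $\beta>0$ satisfy*

$$\mathcal L(\mathbf X(T))\le\mathcal L(\mathbf X(0))-\beta\int_0^T\|\phi(\mathbf X(\tau))\|^3\,d\tau$$

*for all solutions of (3) and all $T>0$.*

*Proof.* Take the network of Theorem 2 and the solution starting from the equal split. No destination has more than two routes, so swaps cannot cancel. Step 6 therefore bounds $\|\phi(\mathbf X(\tau))\|$ away from zero for $\tau\ge\bar\tau$, and the right hand side tends to $-\infty$. $\square$

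## 6 Step lengths that depend on departure time

The failure in section 5 can be avoided by making earlier departures adjust much more slowly than later ones. For $n\ge1$ let

$$\alpha_n(t)=n^{-1+t/2}.\tag{17}$$

These step lengths are predetermined. For each $t$ they tend to zero and have a divergent sum, and at $t=0$ they are those of MSA. For $n\ge2$ they also satisfy

$$\int_0^t\alpha_n(u)\,du\le\frac{2\alpha_n(t)}{\log n}.\tag{18}$$

An *all or nothing assignment* for $\mathbf X$ is a vector in $D$ that at each departure time uses only routes of zero slack under $\mathbf X$. These are the routes found by a time-dependent shortest path algorithm.

**Theorem 3.** *On every single-origin network, and from every $\mathbf X_1\in D$, the step lengths (17) have the following properties.*

*(a) For any swap function, the iteration $\mathbf X_{n+1}(t)=\mathbf X_n(t)+\bar\alpha\,\alpha_n(t)\phi(\mathbf X_n)(t)$ satisfies $\frac1n\sum_{i=1}^nV(\mathbf X_i)\to0$.*

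*(b) If $\mathbf Y_n$ is an all or nothing assignment for $\mathbf X_n$, the iteration $\mathbf X_{n+1}(t)=\mathbf X_n(t)+\alpha_n(t)(\mathbf Y_n(t)-\mathbf X_n(t))$ satisfies $V(\mathbf X_n)=O(1/\log n)$.*

*Proof.* For (a), let $n\ge2$ and sum (8) over the iterations $n\le i<2n$. Use (18), the bound $W\le\bar\rho f(E_{\max})$, and the inequalities $\alpha_n(t)/2\le\alpha_i(t)\le\alpha_n(t)$. This gives

$$\frac1n\sum_{i=n}^{2n-1}W^{X_i}(t)\le\frac{2\bar\rho}{\bar\alpha\,n^{t/2}}+2Bf(a)+\frac{4B\bar\rho f(E_{\max})}{a\log n}.$$

Since $a$ is arbitrary, the left hand side tends to zero for each $t>0$. Bounded convergence and (7) give $\frac1n\sum_{i=n}^{2n-1}V(\mathbf X_i)\to0$. Splitting the iterations at powers of two then gives (a).

For (b), let $J_n(t)=\sum_r(\mathbf X_n)_r(t)\,S_r^{X_n}(t)$, which is uniformly bounded. By Lemma 2(c) and (18), for $i\ge2$,

$$J_{i+1}(t)\le(1-\alpha_i(t))J_i(t)+\alpha_i(t)\frac{4L\bar\rho^2}{\log i}.$$

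Let $n'=\lceil\sqrt n\,\rceil\ge2$ and $\epsilon=4L\bar\rho^2/\log n'$. Since $\alpha_i(t)\ge1/i$, for $i\ge n'$,

$$(J_{i+1}(t)-\epsilon)_+\le(1-1/i)\,(J_i(t)-\epsilon)_+.$$

Hence $J_n(t)\le\epsilon+O(n^{-1/2})$, uniformly in $t$. By Lemma 2(b), $V(\mathbf X_n)\le L\int_0^1J_n(t)\,dt$, which gives (b). $\square$

## 7 Conclusion

The paper determined which pairwise route swap processes converge in the mean on all single-origin vertical queueing networks, when cost is a non-decreasing Lipschitz function of travel time. They are exactly those for which $\int_0^1\log f(a)\,da=-\infty$. The proportional rule is not among them. With ordinary travel times and two bottlenecks per route, it can stay away from equilibrium in continuous time, with a fixed step length and with MSA step lengths. Grading the step lengths by departure time was shown to restore convergence in the mean, and to give convergence of the gap itself for all or nothing assignment.

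Some questions remain. Theorem 1 does not exclude increasingly rare days on which the gap is large. For swap functions that are not comparable to a power, Theorem 2 uses a nonlinear cost, so the exact criterion for travel time alone is not determined here. The examples also leave open whether the proportional rule converges when there is only one destination, or when demand changes only finitely many times.

## References

- Bar-Gera, H., Boyles, S.D. and Ravner, L. 2026. Departure time choice with parametric heterogeneity: equilibrium and instability, arXiv:2604.13831.
- Borkar, V.S. 1997. Stochastic approximation with two time scales, *Systems and Control Letters* 29, 291-294.
- Cominetti, R., Correa, J. and Larré, O. 2015. Dynamic equilibria in fluid queueing networks, *Operations Research* 63, 21-34.
- Harks, T. 2026. Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127.
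- Hofbauer, J. and Sandholm, W.H. 2009. Stable games and their dynamics, *Journal of Economic Theory* 144, 1665-1693.
- Hough, M. 2026. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104.
- Iryo, T. 2019. Instability of departure time choice problem: a case with replicator dynamics, *Transportation Research Part B* 126, 353-364.
- Koch, R. and Skutella, M. 2011. Nash equilibria and the price of anarchy for flows over time, *Theory of Computing Systems* 49, 71-97.
- Kuwahara, M. and Akamatsu, T. 1993. Dynamic equilibrium assignment with queues for a one-to-many OD pattern. Daganzo, C.F., ed. *Transportation and Traffic Theory*, Elsevier, 185-204.
- Mahut, M., Florian, M. and Tremblay, N. 2008. Comparison of assignment methods for simulation-based dynamic-equilibrium traffic assignment, Transportation Research Board 87th Annual Meeting, Washington, D.C.
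- Mounce, R. 2006. Convergence in a continuous dynamic queueing model for traffic networks, *Transportation Research Part B* 40, 779-791.
- Mounce, R. 2007. Convergence to equilibrium in dynamic traffic networks when route cost is decay monotone, *Transportation Science* 41, 409-414.
- Mounce, R. and Carey, M. 2011. Route swapping in dynamic traffic networks, *Transportation Research Part B* 45, 102-111.
- Mounce, R. and Carey, M. 2015. On the convergence of the method of successive averages for calculating equilibrium in traffic networks, *Transportation Science* 49, 535-542.
- Mounce, R. and Smith, M. 2007. Uniqueness of equilibrium in steady state and dynamic traffic networks. Allsop, R.E., Bell, M.G.H. and Heydecker, B.G., eds. *Transportation and Traffic Theory*, Elsevier, 281-299.
- Osgood, W.F. 1898. Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung, *Monatshefte für Mathematik und Physik* 9, 331-345.
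- Satsukawa, K., Wada, K. and Iryo, T. 2019. Stochastic stability of dynamic user equilibrium in unidirectional networks: weakly acyclic game approach, *Transportation Research Part B* 125, 229-247.
- Smith, M.J. 1984. The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov, *Transportation Science* 18, 245-252.
- Smith, M.J. and Wisten, M.B. 1995. A continuous day-to-day traffic assignment model and the existence of a continuous dynamic user equilibrium, *Annals of Operations Research* 60, 59-79.
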